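# Limits of testing stochastic block models from slightly perturbed eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing an Erdős–Rényi graph against a stochastic block model from the eigenvalues of the centered and rescaled adjacency matrix. The alternative has a fixed number of blocks and equal expected degrees, and lies below the Kesten–Stigum threshold. The degree $d$ is at least a large power of $\log n$. The matrix is perturbed by Gaussian noise whose norm may be as small as $d^{-c}$, and a test is any measurable function of the resulting $n$ eigenvalues. We prove an explicit upper bound on the power of all such tests. It is attained when the noise vanishes and $d^j/n$ tends to $0$ or $\infty$ for each $j\ge3$. The bound says that the spectrum loses the signed cycle of length $2j$ once $d\ll n^{1/j}$. For two symmetric blocks and vanishing noise, these tests therefore match the likelihood ratio test if and only if $d\gg\sqrt n$. For many blocks, the perturbed spectra remain contiguous even where the graphs are asymptotically singular. The main tool is a total variation inequality for the perturbed spectra of two deterministic matrices with nearly semicircular moments.

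## 1 Introduction

The stochastic block model (SBM) is the basic model of a network with communities. Let $A$ be the adjacency matrix of a graph on $n$ nodes with average connection probability $p$. We are concerned with the hypotheses

$$H_0:\ A\text{ is Erdős–Rényi}\qquad\text{vs.}\qquad H_1:\ A\text{ is an SBM},\tag{1.1}$$

when the degree grows and the signal-to-noise ratio $t$ is constant. The Kesten–Stigum threshold is $t=1$.

For two symmetric blocks and $t<1$, the hypotheses are contiguous and the likelihood ratio is governed by cycles [1, 15]. With growing degrees, the optimal power at level $\alpha$ is $\Phi(-z_\alpha+\sigma(t))$, where

$$\sigma(t)^2=\sum_{k\ge3}\frac{t^{2k}}{2k}.$$

The $k$th term comes from the signed cycle of length $k$. Banerjee and Ma [2] approximated signed cycles by linear spectral statistics (LSSs) of Chebyshev polynomials. Their Theorem 3.5 states that an LSS has the optimal power when $n^2p^3\to\infty$, and that the odd terms of the series can be collected whenever $np\to\infty$. They left the optimal power in sparser graphs open. For more blocks, they described the Kesten–Stigum condition as sufficient, but not necessary, for their tests to be consistent.

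This leads to two questions about how far their approach can go.

- Can some cleverer function of the eigenvalues, perhaps involving gaps or extreme eigenvalues, recover the even terms in sparser graphs?
- Can such a function be consistent below the Kesten–Stigum threshold when there are many blocks?

Exact eigenvalues of a discrete matrix can be decoded by arithmetic (Remark 3.1). We therefore ask both questions for tests that tolerate a small Gaussian perturbation of the matrix.

### 1.1 Main contributions

The answer to both questions is negative. In items 2 and 3 below we assume equal expected degrees, $t<1$, degree $d\ge(\log n)^{1/c_0}$, and noise level $d^{-c_0}\le\tau\le1$, where $c_0>0$ is an absolute constant.

1. For two deterministic matrices with nearly semicircular moments and norm close to $2$, we bound the total variation distance between their perturbed spectra by the differences of their first $(\tau^{-1}\log n)^5$ Chebyshev traces (Theorem 3.1).

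2. We bound the power of every eigenvalue test (Theorem 3.2). The bound is attained if $\tau\to0$ and $d$ avoids the windows $d\asymp n^{1/j}$, $j\ge3$. For two symmetric blocks and $\tau\to0$, full power is possible exactly when $np^2\to\infty$. When $d=n^{o(1)}$, no eigenvalue test improves on the odd statistic of [2]. We also show that Theorem 3.5(i) of [2] fails for $n^{-2/3}\ll p\ll n^{-1/2}$.

3. The proof does not use the likelihood ratio of the graph. It gives contiguity of the perturbed spectra for every $t<1$, including models in which an exhaustive search is consistent.

These are limits on the eigenvalues of the centered adjacency matrix. They do not apply to all polynomial-time tests.

### 1.2 Related works

For Gaussian spiked models, the limits of eigenvalue tests follow from rotational invariance [14, 17]. For non-Gaussian Wigner matrices, Chung and Lee [6] optimized over LSSs. Han, Lee and Yang [9] did so for dense SBMs, and proved a CLT at scale $p^{-1/2}$ for sparse ones. Mossel, Sly and Sohn [16] gave efficient optimal tests from the whole graph at bounded degree.

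The closest work is that of Chen and Li [5], which answers a question of Hsieh et al. [10]. They show that if a matrix law has vanishing low-degree advantage over the Gaussian orthogonal ensemble (GOE), then after a fixed amount of Gaussian noise its spectrum is close to the GOE spectrum in total variation. Their proof uses rigidity and homogenization of Dyson Brownian motion, and it also passes through a weighted sum of Chebyshev traces. That theorem does not cover (1.1). Sparse graphs are far from the GOE already at degree two, and our hypotheses can be distinguished with nontrivial power. Theorem 3.1 needs neither rigidity nor a Gaussian null, and it allows polynomially small noise.

Several ingredients are borrowed. Expansions in signed subgraph counts go back to Janson [12]. Tree-indexed corrections appear in the study of the spectral edge of sparse matrices [11, 13]. Our walk counting follows [7, 8]. Divided differences in the derivatives of spectral functions are classical [19]. We use Bolthausen's version of Lindeberg's method [4] to prove a smoothed local limit theorem for subgraph counts; see [18] for local limit theorems in dense Erdős–Rényi graphs.

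### 1.3 Organization

Section 2 fixes notation. Section 3 states the main results, and Section 4 specializes them to symmetric models. Section 5 outlines the proofs and Section 6 concludes. Complete proofs are in the appendix.

## 2 Definitions and notation

Let $p=p_n\in(0,1/2]$ and put

$$d=np(1-p),\qquad \delta=d^{-1/2},\qquad \beta=(1-2p)\delta .$$

Under $\mathbb P_0$, edges are independent with probability $p$. Fix a positive probability vector $\pi$ on $[\kappa]$ and a symmetric matrix $B$ with $\sum_yB(x,y)\pi_y=0$ for all $x$. Under $\mathbb P_1$, the labels $\sigma_u$ are i.i.d. with law $\pi$. Given the labels, edges are independent with probabilities

$$p+\sqrt d\,B(\sigma_u,\sigma_v)/n .$$

View $B$ as a kernel on $L^2(\pi)$. Let $t$ be its operator norm and $\mu_k$ the sum of the $k$th powers of its eigenvalues. The symmetric $\kappa$-block model has uniform $\pi$ and $B(x,y)=\pm t(\kappa1_{x=y}-1)$, so $\mu_k=(\kappa-1)(\pm t)^k$.

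Let $H=(h_{uv})=\delta\,(A-p(11'-I))$. Let $\widehat H$ be the same matrix with $p$ replaced throughout by the observed edge density $\widehat p$. These are $A_{\rm cen1}$ and $A_{\rm cen2}$ in [2].

Let $W$ be an independent GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. Write $\mathbb Q_\tau(X)$ for the law of the ordered eigenvalues of $X+\sqrt\tau W$.

**Definition 2.1.** An *eigenvalue test* is a measurable $[0,1]$-valued function of the eigenvalues of $H+\sqrt\tau W$, or of those of $\widehat H+\sqrt\tau W$. It may depend on all model parameters.

When $d\ll n/\log n$ and $\tau\le1$, rounding the entries of $H+\sqrt\tau W$ recovers $A$ with high probability. In that range, any loss of power comes from discarding the eigenvectors.

Define the Chebyshev polynomials by $P_k(2\cos\theta)=2\cos k\theta$ and $U_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$. Then $P_k'=kU_{k-1}$ and $P_k=U_k-U_{k-2}$. The $U_k$ are orthonormal for the semicircle law $\varrho$.

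For a graph $\Gamma$ without isolated vertices, let $v,e,c$ and $\mathrm{lf}$ count its vertices, edges, components and leaves. Its cycle rank is $g=e-v+c$. Its *signed count* is

$$S_\Gamma=\sum_{\iota:V(\Gamma)\hookrightarrow[n]}\ \prod_{ab\in E(\Gamma)}h_{\iota(a)\iota(b)} .$$

For the $k$-cycle this is the signed cycle $C_{n,k}$; we set $C_{n,2}=0$. We write $S_-$ and $S_\wedge$ for the counts of the paths with one and two edges. Trees are taken up to isomorphism, so there are at most $4^j$ with $j$ edges. For such a tree $T$, put

$$w_T=\frac{2j\prod_{a\in V(T)}(\deg a-1)!}{\operatorname{aut}(T)},\qquad v_j=\sum_{e(T)=j}w_T^2\operatorname{aut}(T).$$

Thus $v_2=8$ and $v_3=42$.

Except in Theorem 3.1, we assume

$$t<1,\qquad d\ge(\log n)^{1/c_0},\qquad d^{-c_0}\le\tau\le1,\tag{2.1}$$

and we set $K=\lfloor d^{11c_0}\rfloor$ and $L=2K^2$. The letter $C$ denotes absolute constants that do not depend on $c_0$. We choose $c_0$ last, so small that $L^C\le d^{1/100}$ for each of the finitely many such constants. All statements are for large $n$. Finally, $(n)_k$ is the falling factorial and $z_\alpha=\Phi^{-1}(1-\alpha)$.

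## 3 Chebyshev traces and the power of eigenvalue tests

### 3.1 Traces determine the perturbed spectrum

Call a real symmetric $n\times n$ matrix $X$ *$K$-regular* if

$$\|X\|\le2+K^{-2}\quad\text{and}\quad |n^{-1}\operatorname{Tr}U_m(X)|\le K^{-3}\quad\text{for }1\le m\le2K.\tag{3.1}$$

**Theorem 3.1.** *Let $n$ exceed an absolute constant, let $0<\tau\le1$, and let $K$ be an integer with $(\tau^{-1}\log n)^5\le K\le n^{1/100}$. If $X$ and $X'$ are $K$-regular, then*

$$d_{\rm TV}\big(\mathbb Q_\tau(X),\mathbb Q_\tau(X')\big)\le\frac1{\sqrt\tau}\Bigg(\sum_{k=1}^K\frac{(\operatorname{Tr}P_k(X)-\operatorname{Tr}P_k(X'))^2}{k^2}\Bigg)^{1/2}+\frac1n .$$

Condition (3.1) lets the traces differ from their semicircle values by as much as $n/K^3$. This is why the theorem applies to sparse graphs.

### 3.2 Signed cycles and signed trees

Write $Y_k=\operatorname{Tr}P_k(H)$, so that $Y_1=0$.

**Proposition 3.1.** *Assume (2.1). For $2\le k\le L$,*

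$$Y_k=\mathbb E_0Y_k+C_{n,k}+\sum_{T:\,e(T)\le k/2}c_{k,T}S_T+R_k,\tag{3.2}$$

*where $|n^{-1}\mathbb E_0Y_k+1_{k=2}|\le L^C\delta$, and $\|R_k\|_2\le L^C\delta$ under both hypotheses. The coefficients are deterministic and do not depend on $B$. For $e(T)=j$ they satisfy*

$$|c_{k,T}|\le(L^C\delta)^j,\qquad |c_{k,T}-1_{k=2j}\,w_T\beta^j|\le(Cj)^{2j}L^C\delta^{j+1}.\tag{3.3}$$

Trees with $j$ edges thus contribute variance of order $n/d^j$ to $Y_{2j}$. A test sees $Y_{2j}$ at a resolution finer than one, so a CLT for the normalized tree counts is not enough.

Let $\mathcal F$ consist of all trees and cycles with at most $K$ edges, and let $S=(S_\Gamma)_{\Gamma\in\mathcal F}$. Let $G^{(i)}$ have independent coordinates with laws $N(\mathbb E_iS_\Gamma,\operatorname{Var}_0S_\Gamma)$. Here

$$\mathbb E_iS_T=0,\qquad \mathbb E_iC_{n,k}=i\mu_k\frac{(n)_k}{n^k},\qquad \operatorname{Var}_0S_\Gamma=\operatorname{aut}(\Gamma)\frac{(n)_{v(\Gamma)}}{n^{e(\Gamma)}}.$$

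Let $N$ be an independent centered Gaussian vector with independent coordinates. Their standard deviations are $d^{e(T)/4}$ for trees and $d^{-1/8}$ for cycles.

**Proposition 3.2.** *Assume (2.1). Under $\mathbb P_i$, $i=0,1$, the laws of $S+N$ and $G^{(i)}+N$ are within $L^Cd^{-1/8}$ in total variation.*

### 3.3 The power envelope

Put $V_k=0$ for odd $k$ and $V_{2j}=v_jn/d^j$. Define

$$\eta_n^2=\sum_{k\ge3}\frac{\mu_k^2}{2k+V_k}.$$

**Theorem 3.2.** *Assume (2.1) and fix $\alpha\in(0,1)$.*

*(i) Every sequence of eigenvalue tests with $\limsup\mathbb E_0\phi_n\le\alpha$ satisfies*

$$\mathbb E_1\phi_n\le\Phi(-z_\alpha+\eta_n)+o(1).\tag{3.4}$$

*The laws of the perturbed spectrum under $\mathbb P_0$ and $\mathbb P_1$ are mutually contiguous.*

*(ii) Suppose also that $\tau\to0$ and that $d^j/n$ tends to $0$ or $\infty$ for each $j\ge3$. Then the best level $\alpha$ test based on the eigenvalues of $H+\sqrt\tau W$ has power $\Phi(-z_\alpha+\eta_n)+o(1)$.*

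The power in (ii) is approached, as $k_0\to\infty$, by rejecting for large values of

$$\Lambda=\sum_{k=3}^{k_0}\frac{\mu_k\,(Z_k-\mathbb E_0Z_k)}{2k+V_k},\qquad Z_k=\mathbb E_{W'}\operatorname{Tr}\big(H+\sqrt\tau W+\mathrm i\sqrt{1+\tau}\,W'\big)^k .\tag{3.5}$$

Here $W'$ is another GOE matrix. By its orthogonal invariance, the Wick-ordered trace $Z_k$ is a symmetric polynomial in the observed eigenvalues.

**Remark 3.1** (Some noise is necessary). Suppose $\tau=0$ and $p$ is transcendental. Then $\operatorname{Tr}(A-p(11'-I))^3$ is an integer polynomial in $p$, and its value determines its coefficients. These give the numbers of edges and of two-edge paths, hence $S_-$ and $S_\wedge$. Since $h_{uv}^2=1/n+\beta h_{uv}$ for $u\ne v$,

$$\operatorname{Tr}H^4=C_{n,4}+2\beta^2S_\wedge+(\text{an affine function of }S_-).\tag{3.6}$$

So the exact spectrum determines $C_{n,4}$. If $B\ne0$, $np^2\to0$ and $d$ is as in (ii), then adding $\mu_4C_{n,4}/8$ to $\Lambda$ beats (3.4) for large $k_0$.

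## 4 Symmetric block models

### 4.1 Two blocks

Substituting $\mu_k^2=t^{2k}$ in Theorem 3.2 gives the following.

**Corollary 4.1.** *Consider two symmetric blocks with $t>0$. Assume (2.1) and $\tau\to0$.*

*(i) Eigenvalue tests attain the power of the likelihood ratio test if and only if $np^2\to\infty$.*

*(ii) If $d=n^{a+o(1)}$ with $0<a<1$ and $1/a$ not an integer, their optimal power tends to $\Phi(-z_\alpha+\eta)$, where*

$$\eta^2=\sigma(t)^2-\sum_{2\le j<1/a}\frac{t^{4j}}{4j}.$$

*(iii) If $d=n^{o(1)}$, the same holds with $\eta^2=\frac14\big[\log\frac{1+t^2}{1-t^2}-2t^2\big]$. This is the power of the odd statistic $L_o$ of [2].*

Theorem 3.5(i) of [2] concerns the unperturbed statistic $L_a=\sum_{k=3}^{k_n}t^k\operatorname{Tr}P_k(\widehat H)/(2k)$, with $k_n\to\infty$ and $k_n=o(\sqrt{\log n})$.

**Proposition 4.1.** *For two symmetric blocks with $0<t<1$ and $n^{-2/3}\ll p\ll n^{-1/2}$,*

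$$\sup_x|\mathbb P_1(L_a>x)-\mathbb P_0(L_a>x)|\to0 .$$

Thus the condition $n^2p^3\to\infty$ is not sufficient in that theorem. The treatment of Wigner words in the proof of [2, Theorem 3.3] omits the term $2\beta^2S_\wedge$ of (3.6), whose variance is about $8/(np^2)$. This term does not occur in odd traces.

### 4.2 Multi-block alternatives

**Corollary 4.2.** *Assume (2.1). In the symmetric $\kappa$-block model, suppose $4\log\kappa/(\kappa-1)<t^2<1$; this range is nonempty for $\kappa\ge11$. Then $\mathbb P_0$ and $\mathbb P_1$ are asymptotically singular, while the perturbed spectra are mutually contiguous.*

## 5 Outline of proofs

### 5.1 Outline of proof for Theorem 3.1

The rejection probability $F(X)$ of a test is smooth and orthogonally invariant. At a diagonal matrix, its mixed derivative along a cycle of off-diagonal entries is a divided difference of its gradient. Bessel's inequality bounds all these derivatives together. It follows that the gradient is almost a polynomial of degree less than $K$ in the eigenvalues. We then integrate along a path on which the first $K$ traces move linearly.

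### 5.2 Outline of proof for Theorem 3.2

Theorem 3.1 turns any test into a Lipschitz function of $Y_1,\dots,Y_K$. Propositions 3.1 and 3.2 turn this into a test in a Gaussian model. There, a shift of the $2j$-cycle has almost the same effect on all the traces as a suitable shift of the trees with $j$ edges. We split the shift between cycles and trees in the least detectable way and apply the Neyman–Pearson lemma.

## 6 Conclusion

Under (2.1), no function of the perturbed spectrum can separate an even signed cycle from the tree fluctuations that mask it. Three cases remain open. In the windows $d\asymp n^{1/j}$, $j\ge3$, we prove (3.4) but do not claim that it is sharp. We do not treat degrees below a large power of $\log n$. Finally, we do not know the smallest noise level at which (3.4) holds.

# Appendix

## A Preliminary combinatorics results

From $\sum_a(\deg a-2)=2(e-v)$ we get the first of the following inequalities. The second holds because every component has a leaf or a cycle.

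$$\sum_{a:\deg a\ge3}\deg a\le6g+3\,\mathrm{lf},\qquad c\le g+\mathrm{lf}.\tag{A.1}$$

### A.1 Words

A *word* is a sequence in $[n]$ whose consecutive letters differ. Its *steps* are the consecutive pairs. The steps of a tuple of words span a graph $U$. Two tuples are equivalent if they differ by relabeling. A step is *free* if it is the first of its word, reverses the preceding step, or starts at a vertex of degree at least three in $U$.

**Lemma A.1.** *Consider tuples of at most four words, each with at most $L$ steps. At most $L^{C(1+x)}$ equivalence classes have $g(U)\le x$ and at most $x$ free steps.*

*Proof.* Name the vertices in order of appearance. Record the lengths and first letters of the words. Record also the time and endpoint of each free step, and of each step that reaches an old vertex along a new edge. A step of the latter kind raises the cycle rank or merges two components, so there are at most $x+3$ of them.

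Any unrecorded step leaves a vertex of degree two along its other edge. If that edge has been seen, the step is determined. Otherwise it leads to a new vertex. So the record determines the class. ∎

### A.2 Moments

Both lemmas below hold under $\mathbb P_1$ and under $\mathbb P_0$, which is the case $B=0$.

**Lemma A.2.** *Let $U$ be a graph on a subset of $[n]$ with at most $4L$ edges, and let $m_f\ge1$. Then*

$$\Big|\mathbb E\prod_{f\in E(U)}h_f^{m_f}\Big|\le3L^{6g(U)}n^{-e(U)}\delta^{\sum_f(m_f-2)_+}.$$

*The expectation vanishes if the edge at some leaf has $m_f=1$. If $U$ is a forest, the expectation equals its null value. If $U$ is a $k$-cycle, then $\mathbb E_1\prod h_f=\mu_kn^{-k}$ and $\mathbb E_1\prod h_f^2=(1+\beta^k\mu_k)n^{-k}$.*

*Proof.* An entry $h$ takes two values, both at most $\delta$ in modulus. Hence $h^m=\alpha_m/n+\alpha_{m+1}h$, where $\alpha_m=n\mathbb E_0h^m$. We have $\alpha_1=0$, $\alpha_2=1$, $\alpha_3=\beta$, and $|\alpha_m|\le\delta^{m-2}$ for $m\ge2$. Since $\mathbb E[h_{uv}\mid\sigma]=B(\sigma_u,\sigma_v)/n$, the expectation equals

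$$n^{-e(U)}\sum_{Q\subseteq E(U)}\mathsf t(Q)\prod_{f\in Q}\alpha_{m_f+1}\prod_{f\notin Q}\alpha_{m_f},\qquad \mathsf t(Q)=\mathbb E\prod_{uv\in Q}B(\sigma_u,\sigma_v).$$

If $Q$ has a leaf, then $\mathsf t(Q)=0$. If $Q$ is a $k$-cycle, then $\mathsf t(Q)=\mu_k$. This gives the exact claims.

A leafless $Q$ splits into at most $3g(Q)$ paths and cycles whose interior vertices have degree two. Because $t<1$, the kernel of every power of $B$ is bounded by $\max(1,\|B\|_\infty)^2\le L^2$. So $|\mathsf t(Q)|\le L^{6g(U)}$. Sum over $Q$ and use $(1+\delta)^{4L}\le3$. ∎

**Lemma A.3.** *If $e(\Gamma)\le L$ and $y=1+g(\Gamma)+\mathrm{lf}(\Gamma)$, then*

$$\|S_\Gamma\|_2\le L^{Cy}\,n^{(v(\Gamma)-e(\Gamma))/2}.$$

*For fixed $\Gamma$, the factor $L^{Cy}$ can be replaced by a constant depending on $\Gamma$ and $B$.*

*Proof.* Expand $S_\Gamma^2$ over pairs of copies of $\Gamma$. Their overlap pattern is a partial injection $\psi$ from $V(\Gamma)$ to itself. Let $U$ be their union. Let $V_\triangle$ and $E_\triangle$ be the sets of vertices and edges lying in only one copy, and put $z=(|E_\triangle|-|V_\triangle|)/2$. Then

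$$v(U)-e(U)=v(\Gamma)-e(\Gamma)-z,\qquad g(U)\le z+2y.$$

By Lemma A.2 we may assume that every vertex of $V_\triangle$ has degree at least two. Counting the endpoints of edges in $E_\triangle$ then shows that $z\ge0$ and that at most $4z$ common vertices touch $E_\triangle$. Each pattern contributes $O(n^{v(U)-e(U)})$ when $\Gamma$ is fixed, which proves the last claim.

Fix a base vertex in each component of $\Gamma$ that is a cycle. Mark a common vertex if it touches $E_\triangle$, or if in the first copy it is a base vertex or has degree other than two. By (A.1), the marked vertices have total degree at most $C(y+z)$ in $\Gamma$. Record them, together with the values of $\psi$, where defined, on them and their neighbors.

An unmarked common vertex has degree two in both copies, and both its edges are common. It is therefore joined to a marked vertex by a path along which the first two values of $\psi$ determine the rest. So there are at most $L^{C(y+z)}$ patterns with a given $z$. Lemma A.2 now gives

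$$\mathbb ES_\Gamma^2\le\sum_{z\ge0}L^{C(y+z)}n^{v(\Gamma)-e(\Gamma)-z},$$

and the lemma follows. ∎

## B Proofs of main results

### B.1 Proof of Theorem 3.1

Let $\phi$ be a measurable $[0,1]$-valued function of the spectrum, and set $F(X)=\mathbb E\phi(X+\sqrt\tau W)$. This function is smooth and orthogonally invariant. We may take $X$ and $X'$ diagonal, with diagonals $\lambda^0$ and $\lambda^1$. We must bound $|F(\lambda^1)-F(\lambda^0)|$.

**Step 1: divided differences.** Use the entries on and above the diagonal as coordinates. For a set $E$ of off-diagonal positions, differentiating the Gaussian density gives

$$\partial_EF=(n/\tau)^{|E|/2}\,\mathbb E\Big[\phi\prod_{f\in E}\sqrt nW_f\Big].$$

The products on the right are orthonormal. Write $F_i=\partial_{ii}F$. Bessel's inequality, applied to these products and likewise to the diagonal entries, gives

$$\sum_{|E|=m}(\partial_EF)^2\le(n/\tau)^m,\qquad \sum_iF_i^2\le\frac n{2\tau}.\tag{B.1}$$

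Evaluate at a diagonal matrix with distinct entries $\lambda_i$. Let $E$ be the cycle through distinct indices $i_0,\dots,i_k$, where $k\ge2$, and put variables $x_f$ in its positions. The characteristic polynomial of this block is

$$\prod_{l=0}^k(z-\lambda_{i_l})-2\prod_{f\in E}x_f$$

plus a polynomial in $z$ and the squares $x_f^2$ that vanishes at $x=0$. Near $x=0$, the roots are therefore smooth functions of $\prod x_f$ and of the squares. Only the dependence on $\prod x_f$ contributes to $\partial_E$ at zero. Hence

$$\partial_EF=2F[i_0,\dots,i_k],\qquad F[i_0,\dots,i_k]:=\sum_{l}\frac{F_{i_l}}{\prod_{l'\ne l}(\lambda_{i_l}-\lambda_{i_{l'}})}.$$

Each cycle arises from $2(k+1)$ ordered tuples. So (B.1) gives

$$\sum_{i_0,\dots,i_k\text{ distinct}}F[i_0,\dots,i_k]^2\le k\,(n/\tau)^{k+1}.\tag{B.2}$$

**Step 2: the gradient is nearly a polynomial.** Let $\mathcal O$ be the open set of $\lambda\in\mathbb R^n$ that satisfy (3.1) strictly with $2K^{-2}$ and $2K^{-3}$ in place of $K^{-2}$ and $K^{-3}$. We claim that for each $\lambda\in\mathcal O$ there is $b\in\mathbb R^K$ with

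$$|b|\le\tau^{-1/2},\qquad \max_i\Big|F_i-\sum_{m=1}^Kb_mU_{m-1}(\lambda_i)\Big|\le n^{-4}.\tag{B.3}$$

By continuity and compactness, we may assume that the $\lambda_i$ are distinct. Let $\nu$ be their empirical measure. Since $U_lU_m=\sum_{r=0}^{l\wedge m}U_{|l-m|+2r}$,

$$\Big\|\Big(\int U_lU_m\,d\nu\Big)_{0\le l,m<K}-I\Big\|\le2/K.\tag{B.4}$$

For $|x|\le3$, let $\xi_x$ be the average of $\lfloor K/2\rfloor$ independent $\pm3$-valued variables with mean $x$. For an interval $I$, the function $\chi_I(x)=\mathbb P(\xi_x\in I)$ is a polynomial of degree at most $K/2$. Hoeffding's inequality gives

$$\mathbb P(|\xi_x-x|\ge y)\le2e^{-Ky^2/40}.\tag{B.5}$$

Let $I\subset[-2,2]$ have length $\ell\le1$, with $K\ell^2\ge C\log(2/\ell)$. Apply (B.4) and (B.5) to $\chi_{I'}$, where $I'$ is the middle half of $I$. This gives

$$\nu(I)+4e^{-K\ell^2/320}\ge\tfrac18\,\varrho(\text{middle quarter of }I).$$

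Hence $\nu(I)\ge a\ell^{3/2}$ for an absolute constant $a\in(0,1)$.

Choose $\ell$ between $\frac12(a\tau/22)^2$ and $(a\tau/22)^2$, with $4/\ell$ an integer. Then $K\ell^2\ge(\log n)^5/(C\tau)$, so the last bound applies. Partition $[-2,2]$ into intervals $I$ of length $\ell$, and let $k=\lceil12\log n\rceil$.

Each $I$ contains at least $(an\ell^{3/2}/2)^k$ ordered $k$-tuples of distinct eigenvalues. By (B.2), one of these tuples $(i_1,\dots,i_k)$ satisfies

$$F[i,i_1,\dots,i_k]^2\le\frac{kn}\tau\Big(\frac2{a\tau\ell^{3/2}}\Big)^k\quad\text{for every other index }i.$$

Let $q_I$ be the polynomial of degree less than $k$ with $q_I(\lambda_{i_l})=F_{i_l}$ for $1\le l\le k$. For every other index $i$, Newton's formula gives

$$F_i-q_I(\lambda_i)=F[i,i_1,\dots,i_k]\prod_{l=1}^k(\lambda_i-\lambda_{i_l}).$$

If $\operatorname{dist}(\lambda_i,I)\le\ell$, the square of this error is at most

$$n^2\big(8\sqrt\ell/(a\tau)\big)^k\le n^2e^{-k}\le n^{-10}.$$

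For the remaining $i$, the error is at most $n(C/\tau^2)^k$.

Extend the two outer intervals to $\pm3$ when forming $\chi_I$, so that $\sum_I\chi_I=1$. Since $|\lambda_i|\le2+\ell$, (B.5) gives $\chi_I(\lambda_i)\le2e^{-K\ell^2/40}$ whenever $\operatorname{dist}(\lambda_i,I)>\ell$. In both cases, therefore,

$$\chi_I(\lambda_i)\,|F_i-q_I(\lambda_i)|\le n^{-5}.$$

The polynomial $q=\sum_I\chi_Iq_I$ has degree less than $K$, and $\max_i|F_i-q(\lambda_i)|\le n^{-4}$. By (B.1) and (B.4), its coefficient vector satisfies

$$|b|^2\le(1-2/K)^{-1}\big((2\tau)^{-1/2}+n^{-4}\big)^2\le1/\tau .$$

This proves (B.3).

**Step 3: a path on which the traces move linearly.** For $|x|\le2+2K^{-2}$ and $m\le2K$, we have $|P_m(x)|\le C$, $|U_m(x)|\le CK$ and $|U_m'(x)|\le CK^3$. Define

$$\mathbf f(\lambda)=\Big(\frac1{nm}\sum_iP_m(\lambda_i)\Big)_{m\le K},\qquad \mathbf y(s)=(1-s)\mathbf f(\lambda^0)+s\,\mathbf f(\lambda^1).$$

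Order the indices at random. Let $x(s)$, $0\le s\le1$, move the $i$th coordinate in this order linearly from its value in $\lambda^0$ to its value in $\lambda^1$ during the time $[(i-1)/n,i/n]$. Hoeffding's inequality for sampling without replacement and a union bound give an order such that, for all $s$:

- $|\mathbf f(x(s))-\mathbf y(s)|\le n^{-2/5}$;
- for each $m\le2K$, the average $n^{-1}\sum_iU_m(x_i(s))$ is within $n^{-2/5}$ of the linear interpolation of its endpoint values.

We correct this path. For $u\in\mathbb R^K$ with $|u|\le n^{-1/3}$, put

$$x_i(s,u)=x_i(s)+\sum_{m\le K}u_mU_{m-1}(x_i(s)).$$

Since $K\le n^{1/100}$, we have $x(s,u)\in\mathcal O$. The Jacobian of $u\mapsto\mathbf f(x(s,u))$ is within $CK^7n^{-1/3}$ of the Gram matrix in (B.4) for $x(s)$. Hence

$$u\mapsto u-\mathbf f(x(s,u))+\mathbf y(s)$$

maps the ball $|u|\le n^{-1/3}$ into itself and contracts by a factor $1/2$. This map is $CK^2$-Lipschitz in $s$, and so is its fixed point $u(s)$. Also $u(0)=u(1)=0$.

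Thus $\lambda(s)=x(s,u(s))$ is a Lipschitz path in $\mathcal O$ from $\lambda^0$ to $\lambda^1$. It satisfies $\mathbf f(\lambda(s))=\mathbf y(s)$ and $\sum_i|\dot\lambda_i|\le CnK^4\le n^2$.

**Step 4: integration.** Differentiating $\mathbf f(\lambda(s))=\mathbf y(s)$ gives, for almost every $s$,

$$\sum_iU_{m-1}(\lambda_i)\dot\lambda_i=\frac{\Delta_m}m,\qquad \Delta_m=\operatorname{Tr}P_m(X')-\operatorname{Tr}P_m(X).$$

By (B.3) and the Cauchy–Schwarz inequality,

$$\Big|\frac d{ds}F(\lambda(s))\Big|\le\tau^{-1/2}\Big(\sum_{m\le K}\frac{\Delta_m^2}{m^2}\Big)^{1/2}+n^{-2}.$$

Integrate over $s$ and take the supremum over $\phi$. ∎

### B.2 Proof of Proposition 3.1

We have $Y_2=-(n+1)+\beta S_-$, so assume $k\ge3$.

**Step 1: an exact expansion.** The polynomial $P_k$ is the matching polynomial of the $k$-cycle:

$$P_k(x)=\sum_M(-1)^{|M|}x^{k-2|M|}.$$

Regard $M$ as a set of disjoint pairs of cyclically consecutive steps. Sum over closed words with $k$ steps in which each pair of $M$ goes back and forth along one edge. Give weight $1/(n-1)$ to each pair, and weight $h_f$ to each other step along an edge $f$. Summing out the middle letters of the pairs shows that the total is $\operatorname{Tr}H^{k-2|M|}$. Therefore

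$$Y_k=\sum_{\text{closed words}}\ \prod_fQ_f(h_f),\qquad Q_f(h)=\sum_{M_f}\Big(\frac{-1}{n-1}\Big)^{|M_f|}h^{m_f-2|M_f|}.$$

Here $m_f$ is the number of steps along $f$, and $M_f$ ranges over the at most $2^{m_f}$ matchings of consecutive steps along $f$.

Write $Q_f(h_f)=a_f/n+b_fh_f$. The formula for $h^m$ in the proof of Lemma A.2 gives

$$|a_f|\le2^{m_f+1}\delta^{m_f-2},\qquad |b_f|\le2^{m_f}\delta^{m_f-1}.$$

If $m_f=1$, then $(a_f,b_f)=(0,1)$. If $m_f=2$, then $b_f=\beta$. In that case $a_f=-1/(n-1)$ if the two steps are consecutive, and $a_f=1$ otherwise.

Let $\omega$ be a class of closed words with graph $U$. Let $\Gamma$ be spanned by a set of edges of $U$ that includes all those with $m_f=1$. With $S_\emptyset=1$, we obtain

$$Y_k=\sum_{\omega,\Gamma}\Big(\prod_{f\in\Gamma}b_f\prod_{f\notin\Gamma}a_f\Big)\frac{(n-v(\Gamma))_{v(U)-v(\Gamma)}}{n^{e(U)-e(\Gamma)}}\,S_\Gamma .\tag{B.6}$$

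**Step 2: costs.** Give an edge $f\in\Gamma$ the cost $x_f=m_f-1$. Give an edge $f\notin\Gamma$ the cost $x_f=m_f-2$, except that $x_f=1$ if it has exactly two steps and they are consecutive. Let $x=\sum_fx_f$ and $g=g(U)$. The product in parentheses in (B.6) is at most $(16\delta)^x$ in modulus.

Every edge carrying a reversal has positive cost, and so does the edge at any leaf of $U$. Also $m_f\le2+x_f$. By (A.1), $\omega$ has at most $C(1+x+g)$ free steps. Given $\omega$, the graph $\Gamma$ is determined by its edges with $m_f\ge2$, of which there are at most $x$. So Lemma A.1 bounds the number of terms with given $(x,g)$ by $L^{C(1+x+g)}$.

The multiplicities at any vertex have an even sum. Hence each leaf of $\Gamma$ touches an edge of positive cost, and $\mathrm{lf}(\Gamma)\le2x$. By Lemma A.3, each term has $L^2$ norm at most

$$L^{C(1+x+g)}\,\delta^x\,n^{1-g+(g(\Gamma)-c(\Gamma))/2}.\tag{B.7}$$

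**Step 3: sorting the terms.** The terms with $\Gamma=\emptyset$ sum to $\mathbb E_0Y_k$. Since $g=0$ forces $x\ge1$, their total is at most $nL^C\delta$ in modulus.

For $\Gamma\ne\emptyset$, the exponent of $n$ in (B.7) is at most $(1-g)/2$. There are three cases.

- If $g=0$ and $\Gamma$ is connected, the term belongs to $\sum_Tc_{k,T}S_T$.
- If $g=1$ and $x=0$, then $U$ is a cycle traversed without reversals. As $\Gamma\neq\emptyset$, it is traversed once. This term is $C_{n,k}$.
- Every other term is bounded by $L^{C(1+x+g)}\delta^{x+(g-1)_+}$, with $x+(g-1)_+\ge1$. These terms make up $R_k$, and summing over $(x,g)$ gives $\|R_k\|_2\le L^C\delta$.

**Step 4: the tree coefficients.** Let $U$ be a tree and $\Gamma\cong T$, with $e(T)=j$. All multiplicities are even, so $y=x-j\ge0$. The edges outside $\Gamma$ have total cost at most $y$.

Contract $\Gamma$ to a vertex $o$ and erase its steps. The resulting word lives on a tree with at most $y$ leaves other than $o$. It visits $o$ at most $3y+1$ times and has at most $C(1+y)$ free steps. The erased steps form a closed walk on $T$ with at most $2j+y$ steps.

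The pair $(\omega,\Gamma)$ is determined by these two walks, the vertex $o$, and the number of steps erased at each visit to $o$. By Lemma A.1, there are at most $(j+1)^{2j}L^{C(1+y)}$ such pairs. Each contributes at most $(16\delta)^{j+y}$ to $c_{k,T}$.

If $y=0$, then $U=\Gamma$, $k=2j$ and every $m_f=2$, so the contribution is $\beta^j$. Such a walk on $T$ is specified by a first directed edge and a cyclic order at each vertex. There are therefore $w_T$ classes. Summing over $y\ge1$ proves (3.3). ∎

### B.3 Proof of Proposition 3.2

Put $|\Gamma|=e(\Gamma)$ for a tree and $|\Gamma|=1$ for a cycle. In this proof, $\lesssim$ hides a factor $L^{C\sum|\Gamma_l|}$, where the sum is over the graphs involved.

Let $\mathcal G_m$ be generated by the labels and edges within $[m]$. Let $D_\Gamma=D_{m,\Gamma}$ be the part of $S_\Gamma$ coming from copies whose largest vertex is $m$. Let $\xi_\Gamma=\xi_{m,\Gamma}$ be independent Gaussians with mean $\mathbb E_iD_\Gamma$ and variance $\mathbb E_0D_\Gamma^2$. Then $\sum_m\xi_m$ has the law of $G^{(i)}$.

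**Step 1: moments of the increments.** Up to four members of $\mathcal F$ have $\lesssim L^{Cg}$ overlap patterns whose union has cycle rank $g$. To see this, apply Lemma A.1 and (A.1) to the cycles, and then place the vertices of the trees one at a time.

By Lemma A.2, the patterns of rank $g$ contribute $\lesssim(L^C/n)^g$ to a joint moment of the $D_\Gamma$. Indeed, the union is connected and one of its vertices must be $m$.

Next let $\Pi$ be a product of one or two increments. Let $\Pi'$ be the same product with $m$ replaced by a conditionally independent new vertex $m'$. Then

$$\operatorname{Var}\mathbb E[\Pi\mid\mathcal G_{m-1}]=\operatorname{Cov}(\Pi,\Pi').$$

Vertex-disjoint terms are independent. The other patterns of rank $g$ contribute $\lesssim n^{-1}(L^C/n)^g$. If $\Pi$ involves a cycle, then $g\ge2$, because the union contains distinct cycles through $m$ and $m'$. If $\Pi=D_T$, then the patterns with $g=0$ vanish, because the edges at $m$ occur only once.

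Lemma A.2 also shows that patterns forming a tree have their null expectation. For products of cycle increments, $g=1$ forces all the cycles to coincide. The second moment of such a cycle differs from its null value by a relative $O(\delta^3)$, and its fourth moment carries a factor at most $\delta^6$.

For $r=1,2$, define

$$\epsilon(\Gamma_1,\dots,\Gamma_r)=\Big\|\mathbb E\Big[\prod_lD_{\Gamma_l}\,\Big|\,\mathcal G_{m-1}\Big]-\mathbb E\prod_l\xi_{\Gamma_l}\Big\|_1 .$$

Write $T,T'$ for trees and $O,O'$ for cycles. Using $n^{-1/2}\le\delta$, the preceding facts give

$$\epsilon(T)\lesssim n^{-1},\qquad \epsilon(O)\lesssim n^{-3/2},$$

$$\epsilon(T,T')\lesssim n^{-1/2},\qquad \epsilon(T,O)\lesssim n^{-1},\qquad \epsilon(O,O')\lesssim\delta/n .$$

They also give $\mathbb ED_T^4\lesssim1$, $\mathbb ED_O^2\lesssim1/n$ and $\mathbb ED_O^4\lesssim\delta^2/n$. Hence

$$\|D_T\|_3+\|\xi_T\|_3\lesssim1,\qquad \|D_O\|_3+\|\xi_O\|_3\lesssim(\delta/n)^{1/3}.$$

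**Step 2: replacement.** For a measurable $\varphi$ with values in $[0,1]$, let

$$\varphi_m(x)=\mathbb E\varphi\Big(x+N+\sum_{l>m}\xi_l\Big).$$

Let $s_\Gamma$ be the standard deviation of the $\Gamma$ coordinate of the added Gaussian. Then $|\partial_{\Gamma_1}\cdots\partial_{\Gamma_r}\varphi_m|\le C/\prod_ls_{\Gamma_l}$ for $r\le3$.

We have $s_O\ge d^{-1/8}$. Since $(n)_v-(m)_v\ge(1-m/n)(n)_v$, we also have $s_T^2\ge(n-m)/2+d^{e(T)/2}$. With $u=n-m+1$, this gives $s_T\ge\frac12u^{5/12}d^{e(T)/24}$. Consequently,

$$\sum_T\frac{L^{C|T|}}{s_T}\le L^Cu^{-5/12}d^{-1/24},\qquad \sum_O\frac{L^C}{s_O}\le L^Cd^{1/8}.$$

Replace $D_m$ by $\xi_m$, for $m=n,\dots,1$ in turn. Expand $\varphi_m$ to second order at $\sum_{l<m}D_l$. The $m$th replacement costs at most $C$ times

$$\sum_\Gamma\frac{\epsilon(\Gamma)}{s_\Gamma}+\sum_{\Gamma,\Gamma'}\frac{\epsilon(\Gamma,\Gamma')}{s_\Gamma s_{\Gamma'}}+\Big(\sum_\Gamma\frac{\|D_\Gamma\|_3+\|\xi_\Gamma\|_3}{s_\Gamma}\Big)^3 .$$

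After summing over $m$, the three terms are at most $L^C$ times

$$n^{-5/12}+n^{-1/2}d^{1/8},\qquad n^{-1/3}+n^{-5/12}d^{1/8}+d^{-1/4},\qquad d^{-1/8},$$

respectively. The total is at most $L^Cd^{-1/8}$. ∎

### B.4 Proof of part (i) of Theorem 3.2

**Step 1: regularity.** Proposition 3.1 and Lemma A.3 give, under both hypotheses,

$$\|Y_k-\mathbb E_0Y_k\|_2\le L^C\delta\sqrt n\qquad(k\le L).\tag{B.8}$$

Hence $\max_{1\le m\le L}|n^{-1}\operatorname{Tr}U_m(H)|=O_P(L^C\delta)$, and $Y_L\le n$ with high probability. Since $P_L\ge-2$ on $\mathbb R$, the latter bound gives $P_L(\|H\|)\le3n$. Therefore

$$\|H\|\le2\cosh\big(\log(3n)/L\big)\le2+K^{-2}/2 .$$

So $H$ is $K$-regular with high probability.

**Step 2: estimated centering.** Put $\bar h=S_-/(n(n-1))$. Then

$$\widehat H=\gamma\,\big(H-\bar h(11'-I)\big),\qquad \gamma^{-2}=1+n\beta\bar h-n\bar h^2 .$$

Since $S_-=O_P(\sqrt n)$, the subtracted matrix has trace norm $O_P(n^{-1/2})$, and

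$$\gamma-1=-\frac{\beta S_-}{2n}+O_P(\delta^2/n).$$

Thus $\|\widehat H-H\|=O_P(n^{-1/2})$, and $\widehat H$ is also $K$-regular with high probability. Lidskii's inequality and Taylor's formula give, uniformly in $k\le K$,

$$\operatorname{Tr}P_k(\widehat H)=Y_k+(\gamma-1)\operatorname{Tr}HP_k'(H)+O_P(L^C\delta).$$

Now $xP_k'(x)=k(U_k+U_{k-2})(x)$. By (B.8), we may replace the last trace by its null mean at a cost of $O_P(L^C\delta)$.

So (3.2) holds for $\widehat H$ and $k\le K$, with remainder $O_P(L^C\delta)$. Only the coefficient of $S_-$ changes, and it is still at most $L^C\delta$ in modulus. This is all we use about that coefficient, so the remaining steps apply to both matrices.

**Step 3: reduction to a Gaussian model.** Let $F(X)=\mathbb E\phi_n(X+\sqrt\tau W)$ and $Y(X)=(\operatorname{Tr}P_k(X))_{k\le K}$. Define

$$\bar F(y)=1\wedge\inf_{X\ K\text{-regular}}\big\{F(X)+\tau^{-1/2}|y-Y(X)|\big\}.$$

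This function takes values in $[0,1]$ and is $\tau^{-1/2}$-Lipschitz. By (2.1), Theorem 3.1 applies. It gives $|\bar F(Y(X))-F(X)|\le1/n$ for every $K$-regular $X$.

Let $\Psi(S)$ be the affine part of (3.2) for $k\le K$, with $\Psi_1=0$. The map $\Psi$ is the same under both hypotheses. By (3.3), adding $N$ to its argument changes it by $O_P(L^Cd^{-1/8})$. Also $\tau^{-1/2}\le L$. Propositions 3.1 and 3.2 therefore yield

$$\mathbb E_i\phi_n=\mathbb E\bar F(\Psi(G^{(i)}))+o(1),\qquad i=0,1.\tag{B.9}$$

**Step 4: moving the signal to the trees.** Fix $J$. For $k=2j$ with $2\le j\le J$, put

$$\Sigma_k=\operatorname{Var}_0C_{n,k}+\sum_{e(T)=j}w_T^2\beta^{2j}\operatorname{Var}_0S_T,\qquad \zeta_k=\frac{\mathbb E_1C_{n,k}}{\Sigma_k}.$$

Then $\Sigma_k=(1+o(1))(2k+V_k)$. Obtain $G'$ from $G^{(1)}$ by a deterministic translation. For each such $k$, change the mean of the $k$-cycle to $\zeta_k\operatorname{Var}_0C_{n,k}$, and change the mean of each tree with $j$ edges to

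$$a_T=\zeta_kw_T\beta^j\operatorname{Var}_0S_T .$$

We have $|a_T|=O_J(\min(\beta^{-j},\sqrt n))$. This is $O_J(\delta^{-j})$, by the first bound if $p\le1/4$ and by the second otherwise. Moreover,

$$\zeta_k\operatorname{Var}_0C_{n,k}+\sum_{e(T)=j}w_T\beta^ja_T=\mathbb E_1C_{n,k}.$$

So the leading terms cancel, and by (3.3) every coordinate of $\Psi(G')-\Psi(G^{(1)})$ is $O_J(L^C\delta)$. We may therefore replace $G^{(1)}$ by $G'$ in (B.9).

The vectors $G'$ and $G^{(0)}$ have the same covariance. The squared Mahalanobis distance between their means is at most

$$\eta_n^2+\sum_{k>2J}\frac{\mu_k^2}{2k}+o(1).$$

Apply the Neyman–Pearson lemma to the test $\bar F\circ\Psi$, and then let $J\to\infty$. Since $t<1$, this proves (3.4).

Finally, $\eta_n$ is bounded. Letting $\alpha\to0$ shows that $\mathbb E_0\phi_n\to0$ implies $\mathbb E_1\phi_n\to0$. Applying (3.4) to $1-\phi_n$ along subsequences gives the converse. ∎

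### B.5 Proof of part (ii) of Theorem 3.2

Fix $k\ge3$. Constants here may depend on $k$ and $B$. In the expectation of a polynomial, real and imaginary Gaussian increments of equal variance cancel. Hence

$$\widetilde Z_k:=\mathbb E[Z_k\mid H]=\mathbb E_{W'}\operatorname{Tr}(H+\mathrm iW')^k .$$

On the event $\|H\|\le3$, the Gaussian Poincaré inequality gives

$$\operatorname{Var}(Z_k\mid H)\le2\tau k^2\,\mathbb E\big[\|H+\sqrt\tau W+\mathrm i\sqrt{1+\tau}\,W'\|^{2k-2}\,\big|\,H\big]=O(\tau).$$

So $Z_k-\widetilde Z_k\to0$ in probability.

Expand $\widetilde Z_k$ as in (B.6), now with $Q_f(h)=\mathbb E(h+\mathrm iW'_f)^{m_f}$. As before, $a_f=O(\delta^{m_f-2})$ and $b_f=O(\delta^{m_f-1})$. The new feature is that $a_f=0$ whenever $m_f\le2$.

Walks may now contain loops. Each loop contributes a deterministic factor $O(1/n)$, so the nonconstant terms with loops are $O(n^{-1/2})$ in $L^2$. Sort the other terms as in Step 3 of Section B.2, using the last claim of Lemma A.3. Up to $O_P(\delta)$, the variable $\widetilde Z_k-\mathbb E_0\widetilde Z_k$ equals $C_{n,k}$ plus tree terms.

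Tree terms occur only for even $k$. In such a term, each edge costs $m_f-1$ with $m_f\ge2$, or $m_f-2$ with $m_f\ge4$. The total cost is thus at least $k/2$. Therefore

$$Z_k-\mathbb E_0Z_k=C_{n,k}+O_P(\sqrt{V_k})+o_P(1).$$

For $k=4$, the tree terms are $2\beta^2S_\wedge+O_P(\sqrt n\,\delta^3)$.

Pass to a subsequence along which $V_4$ converges in $[0,\infty]$. In (3.5), the terms with $V_k\to\infty$ vanish in probability. By Proposition 3.2, the variables $C_{n,3},\dots,C_{n,k_0}$ and $S_\wedge/\sqrt n$ are asymptotically independent and normal. Hence, under $\mathbb P_i$,

$$\Lambda\xrightarrow{d}N(is^2,s^2),\qquad s^2=\lim_n\sum_{k=3}^{k_0}\frac{\mu_k^2}{2k+V_k}.$$

Rejecting above the null $(1-\alpha)$-quantile gives limiting power $\Phi(-z_\alpha+s)$. If $s=0$, use the constant test instead. Let $k_0\to\infty$ and combine with part (i). ∎

### B.6 Proof of Proposition 4.1

By Proposition 3.1 and Step 2 of Section B.4, $L_a$ equals an affine function of $S+N$ up to $o_P(1)$. By (3.3), the coefficient of $S_\wedge$ is $(1+o(1))t^4\beta^2/4$.

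By Proposition 3.2, this affine function is close in total variation to a Gaussian variable under each hypothesis. The two means differ by $O(1)$. The common variance is at least $(1+o(1))t^8n/(8d^2)$, which tends to infinity. The claim follows. ∎

### B.7 Proof of Corollary 4.2

Contiguity is part of Theorem 3.2(i). For singularity we use the first moment argument of [3]. For each labeling $\sigma$ whose proportions are within $n^{-1/4}$ of $\pi$, put

$$X_\sigma=\sum_{u<v}B(\sigma_u,\sigma_v)h_{uv}.$$

Under $\mathbb P_1$, the true labeling satisfies $X_\sigma=(1+o_P(1))n\mu_2/2$. Under $\mathbb P_0$, $X_\sigma$ has mean zero, variance $(1+o(1))n\mu_2/2$, and independent summands of size $O(\delta)$. Bernstein's inequality gives

$$\mathbb P_0\Big(\max_\sigma X_\sigma\ge(1-\varepsilon)\frac{n\mu_2}2\Big)\le\kappa^n\exp\Big(-(1-\varepsilon)^2(1-o(1))\frac{n\mu_2}4\Big).$$

This tends to zero for small $\varepsilon$, because $\mu_2=(\kappa-1)t^2>4\log\kappa$. ∎
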